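\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Int}{int}

\begin{document}

\begin{frontmatter}

\title{On Global Stabilization of Fully Actuated Systems with Impacts:\\
When Corners Remove the Topological Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a fully actuated mechanical system whose configuration space $Q$ is a compact connected analytic manifold with corners, of dimension at least two. The walls are frictionless, impacts obey Newton's law with a coefficient $0<e\leqslant 1$, and simultaneous impacts are resolved one wall at a time, in any order. No bound is imposed on the control forces. We prove that an interior point can be made globally asymptotically stable by a continuous, possibly dynamic, feedback if and only if $Q$ is contractible or has a dihedral angle $\alpha$ for which $(1+e)\cos\alpha/(2\sqrt e)$ is less than one and is not of the form $\cos(\pi/m)$, $m=2,3,\dots$ A smooth autonomous controller with one internal state is then sufficient. A static autonomous feedback exists if and only if, in addition, $Q$ has Euler characteristic one. In particular, a rigid body with two suitably placed stops admits global attitude stabilization by a smooth static feedback, although its configuration space is not contractible.
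\end{abstract}

\end{frontmatter}

\section{Introduction}

An equilibrium of a fully actuated mechanical system is easily stabilized locally. Whether it can attract all motions depends on the topology of the configuration space. Bhat and Bernstein \cite{bb} showed that a continuous feedback cannot achieve this on a closed manifold, because the motions would contract the manifold to a point. Dynamic feedback does not help \cite{bk}. Related obstructions are discussed in \cite{jm,kk}. The usual remedy is a controller with switching logic \cite{mst}.

Many mechanisms have stops, or parts that can collide. Their configuration spaces have a boundary, and their velocities jump. Polekhin \cite{p18,p19} raised the problem of global stabilization on a manifold with boundary and approached it by the Wa\.zewski method. For several pendulum systems he found a motion that neither touches the boundary nor tends to the equilibrium, so that stabilization fails for every model of impact. This argument relies on the control being too weak at the boundary. He also observed that a hanging pendulum between two elastic stops can be globally stabilized. This leaves open the counterpart of the Bhat--Bernstein theorem: which configuration spaces with boundary exclude global stabilization, however strong the actuators are?

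We answer this question for compact analytic configuration spaces $Q$ of dimension at least two, with frictionless walls and Newton's law of restitution, $0<e\leqslant 1$. The answer is not purely topological. Call a point where two walls meet at an angle $\alpha$ a \emph{splitting point} if the number
\begin{equation}\label{mu}
\mu=\frac{(1+e)\cos\alpha}{2\sqrt e}
\quad\text{does not belong to}\quad
J=\Big\{\cos\frac{\pi}{m}\colon m=2,3,\dots\Big\}\cup[1,\infty).
\end{equation}
For a fully actuated system with no bound on the forces, we prove the following.
\begin{itemize}
\item If there are no splitting points, global stabilization is possible exactly when $Q$ is contractible.
\item If there is a splitting point, global stabilization is possible whatever the topology of $Q$, by a smooth controller with one internal state. A static autonomous feedback then exists exactly when $\chi(Q)=1$.
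\end{itemize}
Every obtuse edge is splitting, and so is an acute edge with a generic angle when $e=1$. Such an edge acts as a switch, since motions that pass on its two sides leave with different velocities. The main part of the proof shows that this single switch can be used to cut all the handles of $Q$, one after another.

The sensitivity of multiple impacts to their order is well known \cite{paoli,sm}. For elastic billiards in convex polyhedra, continuity is equivalent to all dihedral angles being of the form $\pi/m$ \cite{lange}. The condition $\mu\geqslant1$ is that of inelastic collapse (see \cite{my} for three equal masses). The set $J$ as a whole appears in Eriksson's theorem on the numbers game \cite{eriksson}, which is the model for Lemmas \ref{two} and \ref{many} below. The realization of isotopies by feedback in Lemma \ref{emul} is in the spirit of \cite{ac}. We are not aware of earlier work in which corners are used to remove an obstruction to stabilization.

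In Section 2 we describe the model, state the two theorems and prove them. In Section 3 we apply them to a puck on a table, to colliding pendulums, and to a rigid body with stops.

\section{Results}

\subsection{Motions with impacts}\label{model}

The following assumptions hold throughout. Let $M$ be a real analytic manifold of dimension $n\geqslant2$ with an analytic Riemannian metric, given by the kinetic energy. Let $g_i$ be finitely many analytic functions, and let
$$
Q=\{q\in M\colon g_i(q)\geqslant0\text{ for all }i\}
$$
be compact and connected, with $\partial Q\ne\varnothing$. The $i$-th wall is \emph{active} at $q$ if $g_i(q)=0$. We assume that the differentials of the active $g_i$ are linearly independent at every point of $Q$. Put $\nu_i=\nabla g_i/|\nabla g_i|$, and let $T_q^+$ be the cone of vectors $v$ with $\la v,\nu_i\ra\geqslant0$ for all active $i$. Fix $e\in(0,1]$ and a point $q_*\in\Int Q$.

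Newton's law for the $i$-th wall is the map
$$
P_iv=v+(1+e)\max(0,-\la v,\nu_i\ra)\,\nu_i .
$$
If several walls are active, we apply these maps successively, as in the propagative model of \cite{sm}, and we allow every order. Let $R_q(v)$ be the closure of the set of all vectors $P_{i_l}\cdots P_{i_1}v$ with $l\geqslant0$ and all indices active at $q$. The possible outcomes of the impact form the set
$$
S_q(v)=R_q(v)\cap T_q^+ .
$$

We record some elementary properties, omitting $q$. Each $P_i$ is $1$-Lipschitz and fixes $0$. Hence $R(v)$ is compact and is a $1$-Lipschitz function of $v$ in the Hausdorff distance. Choose a linear form $\ell$ with $\ell(\nu_i)\geqslant1$ for the active $i$. For $v'\in R(v)$ we have
\begin{equation}\label{R1}
|v'|\leqslant|v|,\qquad |v'-v|\leqslant\ell(v')-\ell(v),\qquad R(v')\subset R(v).
\end{equation}
Moreover,
\begin{equation}\label{R2}
R(v)=\{v\}\cup\bigcup_{\la v,\nu_i\ra<0}R(P_iv).
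\end{equation}
The set $S(v)$ is not empty, since it contains every point where $\ell$ is maximal on $R(v)$.

A controller may have an internal state $z\in\R^k$, $k\geqslant0$. We combine it with the velocity $v=\dot q$ into a vector $V=(v,z)$ of the bundle $F=TQ\oplus\R^k$. A \emph{feedback} is a continuous map $U(t,q,V)\in F_q$. Its components are the total applied force and $\dot z$. Since the system is fully actuated, given smooth forces such as gravity can be included in $U$. The feedback is \emph{static} if $k=0$ and \emph{autonomous} if it does not depend on $t$.

\begin{definition}
A \emph{motion} is a curve $(q(t),V(t))$ such that $q(t)\in Q$ is locally Lipschitz, $V=(\dot q,z)$ has locally bounded variation, and
\begin{equation}\label{eq}
DV=U(t,q,V)\,dt+\sum_i\nu_i\,d\lambda_i,\qquad v^+(t)\in S_{q(t)}(v^-(t))\ \text{ for all }t .
\end{equation}
Here $D$ is the covariant differential, and the reaction $\lambda_i$ is a non-negative measure supported on $\{t\colon g_i(q(t))=0\}$. At the initial moment, $v^-$ is the prescribed initial velocity.
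\end{definition}

Sliding along the walls and accumulation of impacts are allowed, and uniqueness is not assumed.

\begin{definition}
A feedback \emph{globally stabilizes} $q_*$ if $(q_*,0)\in F$ is an equilibrium that is Lyapunov stable, uniformly in the initial time, and every maximal motion starting at $t=0$ is defined for all $t\geqslant0$ and tends to $(q_*,0)$.
\end{definition}

\begin{definition}
Suppose that exactly two walls $i,j$ are active at $q$, and define $\alpha\in(0,\pi)$ by $\cos\alpha=-\la\nu_i,\nu_j\ra$. We say that $q$ is a \emph{splitting point} if \eqref{mu} holds.
\end{definition}

For two walls $1,2$, let $Z_iv$ be the limit of the alternating sequence of impacts that begins with $P_i$. It exists by \eqref{R1}. If no other wall is active, then $S(v)=\{Z_1v,Z_2v\}$.

\begin{lemma}\label{two}
If $\mu\in J$, then $Z_1=Z_2$. If $\mu\notin J$, then $Z_1v\ne Z_2v$ for some $v$ with $\la v,\nu_1\ra<0$ and $\la v,\nu_2\ra<0$.
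\end{lemma}

\begin{proof}
Impacts preserve the component of $v$ orthogonal to $\nu_1,\nu_2$. Put $\kappa=(1+e)\cos\alpha=2\mu\sqrt e$ and $v_i=\la v,\nu_i\ra$. An impact on the first wall maps $(v_1,v_2)$ to $(-ev_1,v_2+\kappa v_1)$, and symmetrically for the second wall. If $v_1\geqslant0$ or $v_2\geqslant0$, the two sequences have the same limit. So let $(v_1,v_2)=(-a,-b)$ with $a,b>0$, and define
$$
C_0=0,\qquad C_1=1,\qquad C_{j+1}=\kappa C_j-eC_{j-1},\qquad x_j=aC_j+bC_{j-1}.
$$
Begin with the first wall. By induction, after $j$ impacts the component at the wall just hit is $ex_j$, and the other component is $-x_{j+1}$. The sequence stops when $x_{j+1}\leqslant0$. For the second sequence, $a$ and $b$ are interchanged.

If $\mu\geqslant1$, then $C_j>0$ for all $j\geqslant1$. Both sequences are infinite, and both limits have $v_1=v_2=0$.

If $\mu=\cos\vartheta$ with $0<\vartheta\leqslant\pi/2$, then $C_j=e^{(j-1)/2}\sin j\vartheta/\sin\vartheta$. For $\vartheta=\pi/m$, both sequences stop after $m$ impacts, on different walls. The first ends with $ebC_{m-1}$ at its last wall and $eaC_{m-1}$ at the other. The second therefore ends at the same vector.

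In all remaining cases there is $m\geqslant1$ such that $C_1,\dots,C_m>0>C_{m+1}$. Take $a=1$ and $b$ small. The sequences stop after $m$ and $m+1$ impacts, on the same wall. Their components at this wall are $e(C_m+bC_{m-1})$ and $e(C_m+bC_{m+1})$, and these are different.
\end{proof}

\begin{lemma}\label{many}
If $Q$ has no splitting points, then every $S_q(v)$ consists of one point.
\end{lemma}

\begin{proof}
The set $J$ is closed, so $\mu\in J$ for every pair of walls active at $q$. We show that $S(v)$ is connected and countable.

Suppose that $S(v)$ is a disjoint union of two non-empty closed sets. The vectors $v'\in R(v)$ for which $R(v')$ meets both of them form a compact set. Choose such a $v'$ with the largest value of $\ell$. Then $v'\notin T^+$, so $S(v')$ is the union of the sets $S(P_iv')$ with $\la v',\nu_i\ra<0$. By maximality, each of these lies in one of the two parts. Any two of them intersect: by Lemma \ref{two}, $R(P_iv')$ and $R(P_jv')$ have a common point $v''$, and both contain $S(v'')$. Hence they all lie in the same part, a contradiction.

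Now let $x\in R(v)$. We define a transfinite sequence $v_\beta$ with $v_0=v$ and $x\in R(v_\beta)$. If $v_\beta\ne x$, then by \eqref{R2} we can take $v_{\beta+1}=P_iv_\beta\ne v_\beta$. At a limit ordinal we take the limit. It exists by \eqref{R1}, and the relation $x\in R(v_\beta)$ persists by continuity of $R$. Since $\ell(v_\beta)$ strictly increases, the sequence reaches $x$.

For a limit ordinal $\beta$, let $I$ be the set of indices used cofinally below $\beta$. The jumps tend to zero, so $\la v_\beta,\nu_i\ra=0$ for $i\in I$. For large $\gamma<\beta$, the difference $v_\beta-v_\gamma$ is a combination of the $\nu_i$, $i\in I$. Thus $v_\beta=\Pi_Iv_\gamma$, where $\Pi_I$ is the orthogonal projection onto $\bigcap_{i\in I}\nu_i^\perp$. By induction, $x$ is the image of $v$ under a finite composition of the maps $P_i$ and $\Pi_I$. So $R(v)$ is countable.
\end{proof}

Next we show that limits of motions are motions. In a chart where the active $g_i$ are among the coordinates $x_i$, a motion satisfies
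\begin{equation}\label{loc}
\dot x=v,\qquad dv=f(t)\,dt+\sum_i\nu_i(t)\,d\lambda_i .
\end{equation}
The normals and the impact law are those of a scalar product that depends continuously on $t$. A solution of \eqref{loc} is always understood to satisfy the constraints and the impact law.

If $x_i(t)=0$ at an interior moment where $v$ is continuous, then $\dot x_i(t)=0$. This has two consequences. First, the non-atomic part of the reaction does no work, so \emph{the reaction never increases $|V|$}. Second, the non-atomic part of the derivative of a function of bounded variation vanishes on the zero set of this function \cite[Proposition 3.92]{afp}. Apply this to the $\dot x_i$ on the set of times with a given collection of active walls. Since their normals are independent, we see that \emph{the non-atomic part of $\lambda_i$ has a density bounded by a constant times $|f|$}.

\begin{lemma}\label{limit}
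Consider solutions of \eqref{loc} on $[0,T]$ with uniformly bounded $f^l$ and $v^l$ and with convergent initial states. Suppose that their scalar products converge uniformly to a family of scalar products. Then, along a subsequence, $x^l$ converges uniformly, $v^l$ pointwise and $f^l$ weakly. The limit is a solution on $[0,T)$ with the limiting initial state.
\end{lemma}

\begin{proof}
On a short time interval one linear form satisfies $\ell(\nu_i^l(t))\geqslant1$ for all $i$ and all large $l$. Applying it to \eqref{loc}, we find that the measures $\lambda_i^l$ are uniformly bounded. Helly's theorem gives the convergence. The equation and the condition on the supports pass to the limit.

It remains to check the impact law at a moment $t_0$. Let $P_i$ and $R$ refer to the limiting point and scalar product at $t_0$, and put
$$
d(w)=\operatorname{dist}(v^+(t_0),R(w)).
$$
This function is $1$-Lipschitz, and $d(P_iw)\geqslant d(w)$. For small $\delta$ and large $l$, only the walls active at $x(t_0)$ are touched by $x^l$ during $[t_0-\delta,t_0+\delta]$. A single impact on the $i$-th wall in this interval differs from $P_i$ by $o(1)$ times the size of its jump, as $\delta\to0$ and $l\to\infty$. Summing over single impacts, we see that a jump of $v^l$ lowers $d$ by at most $o(1)$ times the corresponding atom of $\sum\lambda^l_i$. The rest of $dv^l$ has bounded density. Hence
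$$
d(v^l(t_0-\delta))\leqslant d(v^l(t_0+\delta))+O(\delta)+o(1).
$$
For $t_0=0$ we use the initial velocity on the left. Letting $l\to\infty$ and then $\delta\to0$, we get $d(v^-(t_0))=0$, that is, $v^+(t_0)\in R(v^-(t_0))$. Finally, $v^+(t_0)\in T^+$ because $x(t)$ satisfies the constraints.
\end{proof}

We will use the following theorem of Ballard \cite{ballard}. Suppose that the metric, the constraints and the force are analytic, and that the active constraints are independent. Fix any single-valued impact law such that $v^+\in T_q^+$, $|v^+|\leqslant|v^-|$, and $v^+-v^-$ is a non-negative combination of the active normals. Then each initial state determines exactly one maximal motion obeying this law.

The theorem applies to any selection from $S_q(v)$. It also covers dynamic feedback, since $z$ can be regarded as the velocity of $k$ extra unconstrained coordinates. Every feedback is a locally uniform limit of analytic ones. The reaction does not increase $|V|$, so the approximating motions stay bounded on a common time interval. By Lemma \ref{limit}, motions therefore exist for every feedback and every initial state, and they can be continued as long as they are bounded. The standard continuation argument \cite[Chapter II]{hartman} then gives the following property.
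\begin{itemize}
\item[(C)] Let $U^l\to U$ locally uniformly, and take maximal motions for $U^l$ with convergent initial states. Then a subsequence converges, in the sense of Lemma \ref{limit}, to a maximal motion for $U$ on every compact subinterval of the domain of the latter.
\end{itemize}
The convergence of $V$ is uniform near every moment at which the limit lies in $\Int Q$.

\subsection{Main results}

\begin{theorem}\label{dyn}
Under the assumptions of Section \ref{model}, the following are equivalent:
\begin{enumerate}
\item[(i)] some continuous feedback, possibly dynamic and time-dependent, globally stabilizes $q_*$;
\item[(ii)] some $C^\infty$ autonomous feedback with $k=1$ globally stabilizes $q_*$;
\item[(iii)] $Q$ is contractible or has a splitting point.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{stat}
Under the assumptions of Section \ref{model}, the following are equivalent:
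\begin{enumerate}
\item[(i)] some continuous static autonomous feedback globally stabilizes $q_*$;
\item[(ii)] some $C^\infty$ static autonomous feedback globally stabilizes $q_*$;
\item[(iii)] $Q$ is contractible, or $Q$ has a splitting point and $\chi(Q)=1$.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (i). We prove here that (i) implies (iii). The remaining implication is proved in Sections \ref{constr} and \ref{cut}.

\begin{proof}[Proof of (i)$\Rightarrow$(iii) in Theorem \ref{dyn}]
Suppose that there are no splitting points and that $U$ globally stabilizes $q_*$. Let $D\subset\Int Q$ be an open ball around $q_*$. By uniform stability, there is an open neighborhood of $(q_*,0)$ such that a motion which meets it stays over $D$ afterwards.

Consider the motions with $V(0)=0$ and arbitrary $q(0)\in Q$. They all meet this neighborhood before some common time $T$, since otherwise (C) would give a motion that does not tend to the equilibrium. So $q(T)\in D$ for all of them. By (C) again, for some analytic feedback close to $U$ all such motions exist beyond $T$ and satisfy $q(T)\in D$.

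For the analytic feedback the motion is unique, by Lemma \ref{many} and Ballard's theorem. Then (C) shows that $q(t)$ is a continuous function of $(q(0),t)\in Q\times[0,T]$. It is a homotopy from the identity to a map into $D$. Hence $Q$ is contractible.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii) in Theorem \ref{stat}]
It remains to prove that $\chi(Q)=1$. Put $Y(q)=U(q,0)$. For a small $h>0$, let $\psi(q)$ be the point of $Q$ nearest to $\exp_q(hY(q))$. Since the active constraints are independent, $\psi$ is well defined, continuous and homotopic to the identity.

If $\psi(q)=q$, then $-Y(q)$ is a non-negative combination of the active normals, and rest at $q$ is a motion. So $q_*$ is the only fixed point. By the Lefschetz--Hopf theorem, $\chi(Q)$ equals the index of $-Y$ at $q_*$.

An asymptotically stable equilibrium of a continuous vector field in $\R^{2n}$ has index $1$ \cite{kz,kurzweil}. Near $(q_*,0)$ the closed loop field can be deformed into $(v,Y(q))$ without creating new zeros. The latter field has index $(-1)^n\operatorname{ind}Y=\operatorname{ind}(-Y)$. Thus $\chi(Q)=1$.
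\end{proof}

\subsection{Construction of the feedback}\label{constr}

We treat the two theorems together. Assume (iii), and take $k=1$ for Theorem \ref{dyn} and $k=0$ for Theorem \ref{stat}. If $Q$ is not contractible, fix a splitting point $q_0$, with active walls $1$ and $2$. In this case $F$ has rank at least three, because a compact connected surface with boundary and with $\chi=1$ is a disk.

The plan is to use one component of $V$ as a clock. On suitable intervals of its values, the feedback will carry out prescribed operations.

A change of the metric away from $\partial Q$ can be compensated by a smooth term in the feedback. So we may assume that a neighborhood of $q_*=0$ is the Euclidean ball $|q|\leqslant4$, contained in $\Int Q$. Put
$$
B=\{|q|<3\},\qquad N=\Int Q\setminus B,\qquad N^\circ=\Int Q\setminus\bar B .
$$
Choose a smooth unit section $X$ of $F$ over $Q\setminus\{0\}$ such that $X=-q/|q|$ for $|q|<4$ and $\la X,\nu_i\ra>0$ on the $i$-th wall. For $k=1$ there is no obstruction, since the rank of $F$ exceeds $n$. For $k=0$ the section exists by Hopf's theorem, since $\chi(Q)=1$. In the non-contractible case we perturb $X$ so that $X(q_0)\notin\operatorname{span}(\nu_1,\nu_2)$.

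Write $V=\theta X+y$, where $y$ belongs to the bundle $E=X^\perp$. Let $\omega\geqslant0$ be a smooth function on $Q$ that is positive exactly on $N^\circ$. The \emph{clock} is the function
$$
c=\theta+\omega(q)|y|^2 .
$$
Thus $F=E\times\R$ over $Q\setminus\{0\}$, with coordinates $(q,y,c)$. Fix a metric connection on $E$. Let $H_c$ be the vector field on $E$ that is the horizontal lift of the velocity $v(q,y,c)$.

Every smooth vector field on $F$ whose projection to $Q$ equals $v$ comes from a smooth feedback. Let $U_0$ be the feedback corresponding to $H_c+\partial_c$. In the absence of reaction it gives $\dot c=1$ and $|y|=\mathrm{const}$.

Over $B$ we replace $U_0$, once and for all, by $(1-\beta)U_0+\beta U_*$. Here $\beta(q)$ is a cutoff function equal to $1$ for $|q|\leqslant2$ and to $0$ for $|q|\geqslant5/2$, and
$$
U_*=-16(1+|V|^2)\,\sigma,\qquad\sigma=V+(q,0).
$$
We say that a motion is \emph{captured} when it reaches a state with $|q|=3$ and $\theta\geqslant0$. In particular, this happens whenever it arrives at $\partial B$ from outside.

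\begin{lemma}\label{trap}
The equilibrium $(0,0)$ is asymptotically stable. A captured motion stays over $\bar B$, and every motion that stays over $\bar B$ tends to the equilibrium.
\end{lemma}

\begin{proof}
For $|q|\leqslant2$ we have $\dot\sigma=-16(1+|V|^2)\sigma+v$, and
$$
\frac12\frac{d}{dt}(|q|^2+|\sigma|^2)\leqslant-|q|^2-15|\sigma|^2 .
$$
While $|\sigma|\geqslant1/2$, we also have $\frac{d}{dt}|\sigma|\leqslant-8(1+|V|^2)|\sigma|\leqslant-4|V||\sigma|^2$. So during this stage $q$ travels a distance of at most $\int_{1/2}^\infty ds/(4s^2)=1/2$. Afterwards $|\sigma|\leqslant1/2$ and $\frac{d}{dt}|q|\leqslant-|q|+1/2$. Hence a motion that starts with $|q|\leqslant1$ keeps $|q|\leqslant3/2$ and tends to the equilibrium.

For $1\leqslant|q|\leqslant3$ we have $\theta=-\frac{d}{dt}|q|$. There $U_0$ gives $\dot\theta=1$, and $U_*$ gives
$$
\dot\theta\geqslant16(1+|V|^2)(|q|-\theta)-|V|^2.
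$$
Hence $\dot\theta\geqslant1$ whenever $\theta\leqslant1/2$. Also, $\frac{d}{dt}|V|\leqslant1$ for $|V|\geqslant3$. It follows that the inequality $\theta\geqslant0$ persists in this shell, and that a motion which does not leave $\bar B$ reaches the ball $|q|\leqslant1$.
\end{proof}

For $c_0>0$, let $E_{c_0}$ be the level set $c=c_0$ over $N$, and let $E^\circ_{c_0}$ be its part over $N^\circ$. By an \emph{isotopy} of $E_{c_0}$, or of $N$, we mean the time-one map of a smooth time-dependent vector field with compact support in $E_{c_0}^\circ$, or in $N^\circ$. An isotopy of $N$ lifts horizontally to $E_{c_0}$, with a cutoff for large $|y|$.

\begin{definition}
A \emph{program} starting at the level $c_0>0$ is a smooth modification of $U_0$ that keeps $\dot c>0$ and has compact support in $\{q\in Q\setminus\bar B,\ c>c_0\}$. A compact set $K\subset E_{c_0}$ is \emph{good} if, for some such program and some $c_1$, every motion starting in $K$ is captured before the clock exceeds $c_1$. An open set $O\subset N$ is \emph{absorbable} if, for every $c_0>0$, all compact subsets of $E_{c_0}$ lying over $O$ are good.
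\end{definition}

\begin{lemma}\label{assemble}
If $N$ is absorbable, then some smooth autonomous feedback globally stabilizes $q_*$.
\end{lemma}

\begin{proof}
Suppose that finitely many programs have been added to $U_0$, on disjoint intervals of the clock. Consider the motions that start outside $B$ with $|V|\leqslant r$, up to the moment of capture.

Put $G=|y|^2+\min(c,0)^2$. On the walls $c=\theta$ and $G=|V|^2-\max(\theta,0)^2$. The reaction does not increase $|V|$ and does not decrease $\theta$. So it neither increases $G$ nor decreases $c$. The feedback can increase $G$ only on a compact set. Hence $G$, and with it $|y|$, is uniformly bounded along our motions. The clock increases at a rate bounded away from zero.

Choose $\delta>0$ such that $dg_i(X)>0$ wherever $0\leqslant g_i\leqslant\delta$. Since $|y|$ is bounded, there is $c_*$ such that $\dot g_i\geqslant1$ whenever $g_i\leqslant\delta$ and $c\geqslant c_*$. We take $c_*$ above the initial values of the clock and above the supports of the programs. No impact starts from a state with $c\geqslant c_*$. An impact that starts below $c_*$ ends below some constant $c^*\geqslant c_*$, because it does not increase $|V|$.

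Now take any $c_0>c^*+\delta$. Each of our motions is captured below the level $c_0$, or else it passes through a fixed compact set
$$
K=\{g_i\geqslant\delta\text{ for all }i,\ |y|\leqslant\mathrm{const}\}\subset E_{c_0}.
$$
This set is good. So one more program makes all these motions captured below some finite level.

We do this for $r=1,2,\dots$, each time choosing $c_0$ greater than $r$ and than all the levels used before. The family of programs is locally finite, so the resulting feedback is smooth. Every motion that is ever outside $B$ is captured. It remains to apply Lemma \ref{trap}.
\end{proof}

The term $\omega|y|^2$ was included in the clock for the sake of the next lemma.

\begin{lemma}\label{emul}
Let $\varphi$ be an isotopy of $E_{c_0}$, let $K\subset E_{c_0}$ be compact, and let $\gamma>0$. There are $c_1\in(c_0,c_0+\gamma)$ and a program supported between $c_0$ and $c_1$ with the following property: the motion starting at $x\in K$ is captured, or reaches the level $c_1$ within the distance $\gamma$ of $\varphi(x)$. In particular, $K$ is good if $\varphi(K)$ lies over an absorbable set.
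\end{lemma}

\begin{proof}
First let $\varphi$ be the time-one map of a field $\rho_sH_{c_0}+W_s$. Here $\rho\geqslant0$ is a function, $W$ is tangent to the fibers, and both have compact support in $(0,1)\times E^\circ_{c_0}$. For a small $\delta>0$, put $s=(c-c_0)/\delta$ and consider the vector field
$$
H_c+\frac{W_s+\delta\,\partial_c}{\delta+\rho_s}.
$$
It defines a program. With $s$ as the independent variable, its trajectories satisfy
$$
dx/ds=(\delta+\rho_s)H_{c_0+\delta s}+W_s .
$$
So for such $\varphi$ the statement holds with $c_1=c_0+\delta$, if $\delta$ is small.

These maps form a semigroup. It contains all the isotopies $\eta$ that move points only along the fibers, and the forward flows of the fields $\rho H_{c_0}$. By conjugation, it contains the forward flows of the fields $\rho\,\eta^*H_{c_0}$ with compactly supported $\rho\geqslant0$. It suffices to show that this semigroup is uniformly dense among all isotopies.

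For $q\in N^\circ$, consider the convex cone generated by the vectors
$$
V(y)=(c_0-\omega|y|^2)X+y,\qquad y\in E_q.
$$
It contains $X$, by taking $y=0$. It contains $-X$, by taking $V(y)+V(-y)$ with $y$ large. Hence it is all of $F_q$, and the corresponding velocities positively span $T_qQ$.

Any point of a fiber can be moved to any other by some $\eta$. So near each point of $E^\circ_{c_0}$ there are finitely many fields $\eta_i^*H_{c_0}$ whose projections positively span the tangent spaces of $Q$. By a partition of unity, every smooth compactly supported field on $E^\circ_{c_0}$ is a finite sum $\sum\rho_i\,\eta_i^*H_{c_0}+W$ with $\rho_i\geqslant0$ and $W$ tangent to the fibers. The Lie--Trotter formula approximates its flow by elements of the semigroup. A time-dependent field is handled by freezing the time on short intervals.
\end{proof}

It follows that isotopies of $N$ preserve absorbability. It also follows that the shell $O_0=\{3\leqslant|q|<4\}$ is absorbable. Indeed, a compact set over $O_0$ can be moved, with $|y|$ unchanged, over a collar of $\partial B$ in which $\omega|y|^2<c_0/2$. There $\theta>c_0/2$, and $U_0$ brings the motions to $\partial B$.

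\begin{lemma}\label{contr}
If $Q$ is contractible, then $N$ is absorbable.
\end{lemma}

\begin{proof}
Let $K\subset E_{c_0}$ be compact. We need an isotopy that takes $K$ over $O_0$. Remove from $Q$ a thin collar of the boundary, disjoint from the projection of $K$, to obtain a smooth compact contractible manifold $Q'$. Put $N'=Q'\setminus B$.

If $n\leqslant3$, then $Q'$ is a ball. For $n=3$ this is the Poincar\'e conjecture, proved by Perelman \cite{mt}. So $N'\cong\partial B\times[0,1]$, and we push along the second factor.

Let $n\geqslant4$. Then $N'$ is simply connected and $H_*(N',\partial B)=0$. Let $W$ be a disk bundle in $E_{c_0}$ over $N'$, of large radius. Denote by $\partial_0$ its part over $\partial B$, and by $\partial_1$ the closure of the rest of $\partial W$. The set $\partial_1$ is the union of the sphere bundle over $N'$ and the disk bundle over the connected manifold $\partial Q'$. The fiber spheres have dimension at least two, so $\partial_1$ is simply connected. So are $W$ and $\partial_0$. Moreover, $H_*(W,\partial_0)=0$ and $\dim W\geqslant7$.

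These are the hypotheses of the relative $h$-cobordism theorem \cite{smale}. It gives $W\setminus\partial_1\cong\Int\partial_0\times[0,1)$. This set contains $K$, and again we push along the second factor.
\end{proof}

This proves (iii)$\Rightarrow$(ii) in both theorems when $Q$ is contractible.

\subsection{Passage through a splitting point}\label{cut}

Now let $Q$ be non-contractible. Take the velocity $v$ at $q_0$ given by Lemma \ref{two}. Let $p_1,p_2$ be the positive multiples of $g_1,g_2$ for which $dp_1(v)=dp_2(v)=-1$. Put $p=(p_1,p_2)$, $w=\dot p$ and $f=(1,1)$. We begin with the planar problem
\begin{equation}\label{plane}
p_1,p_2\geqslant0,\qquad \dot p=w,\qquad dw=f\,dt+\nu_1\,d\lambda_1+\nu_2\,d\lambda_2,
\end{equation}
where the scalar product is that of the normal plane at $q_0$.

The reaction does not increase $|w|$. This gives the following comparison principle.
\begin{itemize}
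\item[(P)] If $\bar w(t)$ has derivative $f$, and $\la\bar w,\nu_i\ra\geqslant0$ whenever the $i$-th wall is touched, then $|w-\bar w|$ does not increase.
\end{itemize}
If $|w(0)|\leqslant|f|$, then (P) gives $|w(t)-(t-1)f|\leqslant2|f|$ for $t\geqslant1$. Fix $T>3$ so large that, for $t\geqslant T-2$, the weaker bound $|w-(t-1)f|\leqslant3|f|$ implies $w_1,w_2\geqslant1$. We require this for all scalar products close to the given one.

\begin{lemma}\label{knife}
Let $L$ be the set of states at time $T$ of all solutions of \eqref{plane} with $w(0)=-f$ and $p_1(0)p_2(0)=1/16$. There is a compactly supported isotopy $\Phi$ of $(0,\infty)^2\times\R^2$ such that $\Phi(L)$ does not meet the hyperplane $p_1=p_2$.
\end{lemma}

\begin{proof}
Parametrize the initial states by $s=p_1(0)-p_2(0)$. Applying (P) with $\bar w(t_0)=w^+(t_0)$, we see that a solution moves freely just after any moment $t_0$.

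For $s=0$ the solution hits the vertex with the velocity $-f/\sqrt2$. It has two different continuations, given by $Z_1$ and $Z_2$, and both are free from then on. For $s<0$ the first impact is on the first wall only, and for $s>0$ it is on the second wall only.

Let $s\ne0$. After an impact on one wall, the solution recedes from it until an impact on the other. So the impacts alternate, and they occur away from the vertex. Let $r$ be the ratio of the normal speed of approach to the next wall to the normal speed of recession from the last one. While $r>0$, the force decreases it. An impact requires $r>0$ and replaces $r$ by
$$
\frac{\kappa-1/r}{e}\leqslant r-\frac{2\sqrt e-\kappa}{e},
$$
where $\kappa=2\mu\sqrt e<2\sqrt e$. Hence there are finitely many impacts, the solution is unique, and it never visits the vertex.

Write $L=L^-\cup L^+$. Here $L^-$ corresponds to $s<0$ and to the continuation $Z_1$, and $L^+$ corresponds to $s>0$ and to $Z_2$. These sets have the following properties.
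\begin{enumerate}
\item They lie in $(0,\infty)^2\times\R^2$, by the choice of $T$. The displacement $p(T)-p(0)$ is bounded, so $p_1(T)-p_2(T)$ has the sign of $s$ for large $|s|$.
\item They are closed in $\R^4$. This follows from Lemma \ref{limit}. For $s\to0$ we apply it from the moment just after the first impact.
\item They are disjoint. Since $e>0$, a state determines its past back to $t=0$ or to an impact at the vertex, and the two velocities of departure from the vertex are different.
\item Each of them is covered by countably many smooth curves. Indeed, an impact has non-zero normal velocity. So for a fixed sequence of impacts the final state is locally the restriction of a smooth function of $s$.
\end{enumerate}

By the last property, the set $\{t(x^--x^+)\colon t\in\R,\ x^\pm\in L^\pm\}$ has measure zero in $\R^4$. Choose a vector $d$ outside it whose $p$-components satisfy $d_1>d_2>0$. Then $L^++td$ does not meet $L^-$ for any $t\geqslant0$.

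Let $L_0$ be the compact part of $L^+$ where $p_1\leqslant p_2$. Choose $t_1$ so that $L_0+t_1d\subset\{p_1>p_2\}$. For $0\leqslant t\leqslant t_1$, take a smooth compactly supported function $\psi_t\geqslant0$ equal to $1$ on $L_0+td$ and to $0$ on $L^-$. The flow of $\psi_td$ fixes $L^-$ and does not decrease $p_1-p_2$. So it takes all of $L^+$ into $\{p_1>p_2\}$. In the same way we then move $L^-$ into $\{p_1<p_2\}$, keeping the image of $L^+$ fixed.
\end{proof}

The initial states in this lemma form a connected curve that crosses the hyperplane. If motions depended continuously on them, the conclusion would be impossible. This is the point at which the connectedness argument of the Wa\.zewski method breaks down.

\begin{lemma}\label{handles}
In the non-contractible case, $N$ is also absorbable.
\end{lemma}

\begin{proof}
Take a proper Morse function $\Psi\colon N\to[0,\infty)$ with $\Psi^{-1}(0)=\partial B$ and with finitely many critical points, on distinct positive levels. Since $N$ is connected and $\partial Q\ne\varnothing$, we may assume that there are no critical points of index $0$ or $n$ \cite[Theorem 8.1]{milnor}. The set below the first critical value is absorbable, since the gradient flow takes its compact subsets into $O_0$.

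Let $\tau$ be a critical value, and suppose that $O=\{\Psi<\tau\}$ is absorbable. Let $\tau'$ be the next critical value, or $\infty$. By induction, it suffices to prove that every compact set $K\subset E_{c_0}$ over $\{\Psi<\tau'\}$ is good.

Let $x_0$ be the critical point on the level $\tau$, and let $j$ be its index, $1\leqslant j\leqslant n-1$. Let $A$ be the union of a closed sublevel set slightly below $\tau$ and the descending $j$-disk of $x_0$. Then $A\setminus\{x_0\}\subset O$. The gradient flow, cut off near $\partial B$, takes the projection of $K$ into any neighborhood of $A$. We will make a hole in the disk.

\emph{Step 1. Placing the disk near the edge.} Complete $p$ to coordinates $(p,\xi',\xi'')$ centered at $q_0$, with $\xi'\in\R^{j-1}$ and $\xi''\in\R^{n-1-j}$. Put
$$
\xi=(\xi',\xi''),\qquad a=(p_1-p_2,\xi')\in\R^j,\qquad h=p_1p_2 .
$$
Then $(a,h,\xi'')$ are coordinates on the interior part of the chart.

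Since $X(q_0)\notin\operatorname{span}(\nu_1,\nu_2)$, the functions $w_1,w_2,\theta$ can be completed by functions $\zeta$ to linear coordinates on the fibers. (There are no $\zeta$ if $F$ has rank three.) Then $(p,\xi,w,\zeta,c)$ are coordinates on $F$ near the point $(0,0,0,0,c_0)$. We work in a small chart of this kind.

Fix a small $h_0>0$. An isotopy of $N$ moves $x_0$ to the point $a=0$, $h=h_0$, $\xi''=0$, and moves a neighborhood of $x_0$ in $A$ into the plane $h=h_0$, $\xi''=0$. We keep the notation $A$, $O$, $K$ for the images. For a small $\delta>0$ consider the box
$$
\Omega=\{|a|<4\delta,\ 0<h<h_0+\delta,\ |\xi''|<\delta,\ |w|<\delta,\ |\zeta|<\delta\}.
$$
We use the same letter for this box on all levels close to $c_0$, and we put $b=(h-h_0,\xi'',w,\zeta)$.

The set $A$ meets the projection of $\bar\Omega$ in a flat disk and in a compact set disjoint from this disk. Choose a smooth section of $E_{c_0}$ that has $w=\zeta=0$ over the disk and avoids $\bar\Omega$ over the other set. Let $\hat A$ be the union of its graph over $A$ and of a large closed disk bundle over a thin closed collar of $\partial B$. Then $\hat A$ is compact, and
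$$
\hat A\cap\bar\Omega=\{|a|\leqslant4\delta,\ b=0\}.
$$
The lifted gradient flow, followed by a contraction of the fibers towards the section (cut off in the collar), takes $K$ into any neighborhood of $\hat A$. Let $A'$ be $\hat A$ with the disk $\{|a|<\delta,\ b=0\}$ removed. It is a compact set lying over $O$.

Let $\beta(a)$ be a cutoff function equal to $1$ for $|a|\leqslant\delta/2$ and to $0$ for $|a|\geqslant\delta$. For a small $\eps>0$, let $\Gamma_\eps$ be the graph
$$
h=(1-\beta)h_0+\beta\eps^4/16,\qquad w=-\beta\eps f,\qquad \xi''=0,\qquad\zeta=0,\qquad|a|\leqslant\delta .
$$
An isotopy supported in $\Omega$ takes $\hat A$ to $A'\cup\Gamma_\eps$. By Lemma \ref{emul}, there is a program under which every motion from $K$ is captured, or reaches a level $c_1<c_0+\eps^5$ within the distance $\eps^5$ of $A'\cup\Gamma_\eps$. All the estimates below refer to $\eps\to0$, with the other choices fixed.

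\emph{Step 2. The passage.} Let $U_1$ be the feedback in our chart that, in the absence of reaction, gives
$$
\dot w=f,\qquad\dot\zeta=0,\qquad\dot c=\eps^{-1/2}.
$$
Between the levels $c_1$ and $c_2=c_1+T\sqrt\eps$ we use the program $(1-\psi)U_0+\psi U_1$, where $\psi$ is a product of two cutoff functions. The first depends on $(p,\xi,w,\zeta)$, does not depend on $\eps$, and equals $1$ near $\bar\Omega$. The second depends on $c$, is supported in $(c_1,c_2)$, and equals $1$ on $[c_1+\eps^2,c_2-\eps^2]$.

With $c$ as the independent variable, this vector field is bounded near $A'$, uniformly in $\eps$. So the motions starting near $A'$ do not touch the walls. They are captured, or they end within $O(\sqrt\eps)$ of $A'$.

Consider a motion starting near $\Gamma_\eps$. We follow it while $c<c_2$ and the first cutoff function equals $1$. The reaction can only advance the clock, so this lasts at most $T\eps+2\eps^2$. In the variables $p/\eps^2$, $w/\eps$, $t/\eps$, the motion satisfies \eqref{plane} with two changes. The scalar product is that at $q(t)$, which has Lipschitz constant $O(\eps)$ in the new time. Also, on a set of times of length $O(\eps)$ the force is only known to be bounded.

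Hence $w/\eps$ is bounded. As in the proof of Lemma \ref{limit}, the total reaction in the original variables is $O(\eps)$. Therefore $p$ changes by $O(\eps^2)$, while $\xi$, $w$ and $\zeta$ change by $O(\eps)$. So the first cutoff function stays equal to $1$. The reaction advances the clock by only $O(\eps)$, so the passage lasts $(T+o(1))\eps$.

The estimate given by (P) holds with an error $o(1)$. Thus $w_1,w_2\geqslant\eps$ after the time $(T-2)\eps$, and the motion reaches the level $c_2$ with $p_1,p_2\geqslant\eps^2$. The endpoints of all these motions form a set $\Sigma_\eps$ with compact closure in $\Omega\cap\{|a|<2\delta\}$.

\emph{Step 3. The hole.} Write the vector field generating the isotopy $\Phi$ of Lemma \ref{knife} in the variables $p/\eps^2$, $w/\eps$. Multiply it by a fixed cutoff function of $(\xi,\zeta)$ with small support, equal to $1$ near zero. We obtain an isotopy $\Phi_\eps$ of $E_{c_2}$. It is supported in $\Omega\cap\{|a|<\delta\}$, within $O(\eps^2)$ of the edge. In particular, it does not move the endpoints near $A'$. We claim that
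\begin{equation}\label{hole}
|a|\geqslant\eps^3\quad\text{on }\Phi_\eps(\Sigma_\eps)\text{ for all small }\eps.
\end{equation}

Suppose that this fails for a sequence of motions with $\eps\to0$. The passage and $\Phi_\eps$ together change $p$ by $O(\eps^2)$ and $\xi$ by $O(\eps)$. So at the start $p_1-p_2=O(\eps^2)$ and $\xi=O(\eps)$. These motions therefore start near the part of $\Gamma_\eps$ where $\beta=1$. Along a subsequence, their rescaled initial states converge to a state with $w=-f$ and $p_1p_2=1/16$.

Moreover, $q(t)\to q_0$ uniformly and $\zeta\to0$. So the scalar products converge to that at $q_0$, and the cutoff function in $\Phi_\eps$ equals $1$ at the endpoints. By Lemma \ref{limit}, the rescaled endpoints converge, along a subsequence, to a point $x\in L$. Then $p_1=p_2$ at $\Phi(x)$, contrary to Lemma \ref{knife}. This proves \eqref{hole}.

\emph{Step 4. Widening the hole.} We apply two more isotopies of $E_{c_2}$, supported in $\Omega\cap\{|a|<3\delta\}$. The first keeps $a$ fixed and contracts $b$ radially, until $|b|<\eps$ on the image of $\Phi_\eps(\Sigma_\eps)$. The second keeps $b$ fixed and moves $a$ radially outwards, until $|a|\geqslant\delta$ on this image. This is possible by \eqref{hole}.

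If an endpoint close to $A'$ lies in the support of these isotopies, then it has $b=o(1)$ and $|a|\geqslant\delta-o(1)$. Both properties are preserved. So all the endpoints are now within $o(1)$ of $A'$. For small $\eps$ they lie in a compact set over $O$. By Lemma \ref{emul}, the closure of the set of endpoints is good. Joining the programs, we conclude that $K$ is good.
\end{proof}

Lemmas \ref{assemble}, \ref{contr} and \ref{handles} give (iii)$\Rightarrow$(ii). This completes the proof of Theorems \ref{dyn} and \ref{stat}.

\subsection{Remarks on the assumptions}

The implications (i)$\Rightarrow$(iii) concern an arbitrary continuous force. So they are also obstructions for underactuated systems and for bounded controls. The converse implications do use full actuation and forces of unrestricted size. Some such assumption is needed, since the obstruction in \cite{p19} does not depend on what happens at the walls.

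The feedback we construct works for all orders of simultaneous impacts at once. No rule for choosing the order is needed, and no initial states are excluded.

The positive result for non-contractible $Q$ is a property of rigid walls. Suppose that they are replaced by a smooth potential that keeps all motions in $\Int Q$. Then a smooth closed loop defines a continuous semi-flow, and contractibility is necessary again.

\section{Examples}

In all the examples the system is fully actuated, and $q_*$ is any interior configuration.

\subsection{A puck on a table}

Let a point mass move in a regular $m$-gon with a round obstacle in its interior. Here $Q$ is an annulus and $\chi(Q)=0$, so there is never a globally stabilizing static autonomous feedback.

For dynamic feedback the answer depends on the table. On a square table $\mu=0\in J$, and global stabilization is impossible for every $e$. For $m\geqslant5$ the angles are obtuse, so $\mu<0$. A smooth controller with one state then exists for every $e$.

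\subsection{Colliding pendulums}

Consider $n$ pendulums of equal length that rotate in one plane about a common axis, so that their bobs collide. Let $m_i$ be the masses and $\varphi_i$ the angles. The constraints are
$$
\varphi_{i+1}-\varphi_i\geqslant d,\qquad i=1,\dots,n,
$$
where $\varphi_{n+1}=\varphi_1+2\pi$ and $0<nd<2\pi$. The space $Q$ is the product of a circle and a simplex, so $\chi(Q)=0$ and again no static autonomous feedback is globally stabilizing. For $n=2$ there are no corners, and dynamic feedback does not help.

Let $n\geqslant3$. Walls that have no bob in common are orthogonal. The two walls that involve the $i$-th bob meet at the angle given by
$$
\cos^2\alpha_i=\frac{m_{i-1}m_{i+1}}{(m_{i-1}+m_i)(m_i+m_{i+1})},\qquad 0<\alpha_i<\frac\pi2 .
$$
For equal masses, $\mu=(1+e)/(4\sqrt e)$. By Theorem \ref{dyn}, global stabilization is then impossible exactly when $e\leqslant7-4\sqrt3$ or
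$$
e=\Big(2\cos\frac\pi m-\sqrt{4\cos^2\frac\pi m-1}\Big)^2,\qquad m=3,4,\dots
$$
The first two of these values are $1$ and $3-2\sqrt2$. In particular, three identical pendulums cannot be globally stabilized if their collisions are elastic, but they can be if $3-2\sqrt2<e<1$.

\subsection{A rigid body with stops}

Consider a rigid body with a fixed point, controlled by three torques. Let a stop exclude the orientations that differ from a given $A_1\in SO(3)$ by a rotation through an angle less than $\rho$, where $\rho$ is small. The constraint is
$$
g_1(A)=1+2\cos\rho-\operatorname{tr}(A_1^TA)\geqslant0.
$$
The space $Q$ is homotopy equivalent to the real projective plane, and its boundary is smooth. By Theorem \ref{dyn}, no continuous feedback is globally stabilizing.

Now add a second stop of the same kind, with a center $A_2\ne A_1$ close to $A_1$. The excluded set is still a ball, so the homotopy type of $Q$ is unchanged and $\chi(Q)=1$. The two walls meet transversely along a circle, where their normals are almost parallel. Hence $\alpha$ is obtuse, and the points of this circle are splitting. By Theorem \ref{stat}, for every $e\in(0,1]$ there is a smooth static feedback that makes $q_*$ globally asymptotically stable.

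\section{Conclusion}

For fully actuated systems with frictionless Newtonian impacts, $0<e\leqslant1$, we have determined which compact analytic configuration spaces with corners, of dimension at least two, admit global stabilization. If the outcome of an impact never depends on the order of the walls, then contractibility is necessary, as in \cite{bb}, and it is also sufficient. If the outcome depends on the order at a single point, then no obstruction remains for dynamic feedback. For static autonomous feedback, only the Euler characteristic remains.

Our construction is an existence proof and gives no useful estimate of the control forces. We have not considered completely inelastic impacts or dry friction. For underactuated systems, the obstructions proved here and the Wa\.zewski obstruction of \cite{p19} both apply, and we do not know a necessary and sufficient condition.

\end{document}
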